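# Why Successful Losers Must Be Remembered in Error-Driven Phonotactic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard error-driven learner in Optimality Theory re-ranks after each error and then forgets it. This paper proves that no choice of losers and no re-ranking rule makes such a learner both restrictive and efficient in general. Suppose that the relevant losers have at most $k$ winner-preferring constraints, out of $n$. A learner which stores its closest losers is restrictive and makes $O(n^{k+1})$ errors, which is optimal. Yet, already for $k=2$ and a single markedness constraint, a restrictive learner must either have room for nearly the whole lexicon or make $2^{n^{\Omega(1)}}$ errors. For any polynomial bound on memory, a suitable constant $k$ forces $2^{n^{1-\varepsilon}}$ errors, close to the cost of blind enumeration. These bounds are unconditional and hold for every ordering of the training lexicon.

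## 1 Error-driven phonotactic learning and the problem of memory

A phonotactic grammar sorts phonological forms into licit and illicit ones. In *Optimality Theory* (OT; Prince and Smolensky, 2004), it does so through a ranking of $n$ constraints. Compare the faithful candidate $(y,y)$ of an underlying form $y$ with a *loser* candidate $(y,z)$. A constraint is *winner-preferring* if it assigns fewer violations to the former, and *loser-preferring* if it assigns fewer to the latter. We assume that any two candidates are distinguished by some constraint.

We also assume that the typology is *idempotent*, so that a form is licit exactly when it is mapped to itself. The *language* of a ranking then consists of the forms $y$ which satisfy (1).

(1) For every loser $z$, some winner-preferring constraint is ranked strictly above all the loser-preferring constraints.

Condition (1) also makes sense for a vector of numerical ranking values, possibly with ties. We say that the vector *accepts* $y$ if (1) holds and *rejects* $y$ otherwise.

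The *error-driven ranking algorithm* (EDRA; Tesar and Smolensky, 1998; Boersma, 1998) keeps such a vector and listens to licit forms. Upon rejecting one, it picks a loser and adjusts the ranking values. Magri and Kager (2015) show that the choice of the loser can decide whether the final grammar is correct. They propose to pick, among the losers which trigger an update, one with the fewest winner-preferring constraints. They prove that this subroutine succeeds on two segment inventories which require a specific ranking of the faithfulness constraints. Earlier general guarantees concern targets which require no such ranking (Magri, 2013b; 2014).

Could some subroutine, paired with some re-ranking rule, succeed on all targets? To address all the possibilities at once, we adopt definition (2).

(2) An *error-driven learner* has a set of *states*, one of them initial. Each state $q$ carries a ranking vector, which accepts a set $L(q)$ of forms. An accepted form leaves the state unchanged. A rejected form causes an *error*, upon which the learner moves to one of a nonempty set of states determined by $q$ and by that form.

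The moves may be random, may depend on the entire typology, and may take any amount of computation. A *run on* a set $D$ of forms is a finite sequence of moves from the initial state, each caused by a form in $D$. The learner *uses $s$ bits* if its runs reach at most $2^s$ states. A learner which keeps only a ranking uses $O(n\log n)$ bits.

A learner whose current language properly includes the target will never err again, and so will never recover. Success on all data sequences therefore requires (3).

(3) A learner is *restrictive* if, for every language $L$ in the typology, no run on $L$ reaches a state $q$ with $L\subsetneq L(q)$.

Prince and Tesar (2004), Hayes (2004), and Tessier (2009) pursue restrictiveness with learners which store their data. Much of the appeal of the EDRA lies in needing no such store. Magri (2013a) proves that finding a most restrictive ranking is NP-hard, but that result affects both kinds of learners alike. It leaves open whether the store is necessary. This paper shows that it is.

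## 2 Two restrictive learners to evaluate the role of memory

Consider three marked segments $y_1,y_2,y_{12}$, each with a single unmarked loser. The comparisons are listed in (4), with W and L for winner- and loser-preferring constraints.

(4)

| | IDENT[$\varphi_1$] | IDENT[$\varphi_2$] | $M$ |
|---|---|---|---|
| $y_1$ | W | | L |
| $y_2$ | | W | L |
| $y_{12}$ | W | W | L |

Trained on $y_{12}$, the EDRA treats the two faithfulness constraints alike. They overtake $M$ together and everything becomes licit, although the target may exclude $y_2$. A restrictive learner has to guess instead, say by raising only IDENT[$\varphi_2$]. If it next hears $y_1$, it must take that guess back, unless it has also erred on $y_2$. There are two obvious ways to manage such retractions.

The *enumerating learner* (Gold, 1967) lists the rankings so that each language precedes its proper supersets. At each error, it moves to the next ranking. It never passes the target ranking and is therefore restrictive. It uses $O(n\log n)$ bits, but its error bound is $n!$.

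The *storing learner* remembers why it re-ranked. It combines the store of Tesar (1997) and Prince and Tesar (2004) with the closest losers of Magri and Kager (2015).

> 1: start with an empty store
>
> 2: **repeat**
>
> 3: among the rankings which satisfy the store, adopt the first whose language is minimal under inclusion
>
> 4: wait for a rejected form $y$
>
> 5: among the losers for which (1) fails, pick one whose set $W$ of winner-preferring constraints is smallest
>
> 6: store "some member of $W$ outranks $C$", where $C$ is the top-ranked loser-preferring constraint

Its performance is governed by the following parameter.

(5) A typology has *loser distance* at most $k$ if, whenever a ranking rejects a form, (1) fails for some loser with at most $k$ winner-preferring constraints.

The target ranking satisfies every stored condition. By line 3, the current language thus never properly includes the target. Each error adds a new condition, since the current ranking violates the condition stored at line 6. Finally, only $n\sum_{j\le k}\binom{n-1}{j}=O(n^{k+1})$ conditions are available, and one bit for each describes the state.

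This number of errors cannot be improved. Take $\lceil n/2\rceil$ IDENT constraints and $\lfloor n/2\rfloor$ markedness constraints. For each markedness constraint $M$ and each set $W$ of $k$ features, introduce two segments which compete only with each other and differ exactly in $W$. One of them, $y_{M,W}$, violates $M$, and there are no other markedness violations.

Rank the IDENT constraints outside $W$ at the top, then $M$, then the IDENT constraints in $W$, then the rest. This ranking excludes $y_{M,W}$ and nothing else. A run with no error on $y_{M,W}$ is a run on that language, so it cannot end by accepting everything. To learn the language where everything is licit, a restrictive learner must therefore err on each of the $\lfloor n/2\rfloor\binom{\lceil n/2\rceil}{k}$ marked segments. This is an instance of the tell-tale argument of Angluin (1980). These elementary observations give our baseline.

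**Theorem 1** *Fix $k\ge1$. On every idempotent typology with $n$ constraints and loser distance at most $k$, the storing learner is restrictive, uses $O(n^{k+1})$ bits, and makes $O(n^{k+1})$ errors. On some such typologies, every restrictive error-driven learner makes $\Omega(n^{k+1})$ errors on some target.*

## 3 Why the store cannot be dispensed with

The EDRA is small and fast. The enumerating learner is small and restrictive. The storing learner is restrictive and makes few errors. We now show that no learner has all three virtues, even on typologies built from the ingredients of example (4).

(6) A *simple* typology has a set of binary features and a set of places.

- a. Each place hosts one *marked* segment $y$, with all features set to minus.
- b. For each set $W$ in some family $\mathcal W(y)$ of nonempty sets of features, that place also hosts an unmarked segment, with plus exactly on $W$.
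- c. The candidates of a segment are the segments at its place.
- d. There is an IDENT constraint for each feature, and a single markedness constraint $M$, violated by the marked segments.

Call a feature *low* if its IDENT constraint is not ranked strictly above $M$. The faithful candidate of an unmarked segment violates nothing. A simple typology is therefore idempotent, and it satisfies (7).

(7) A ranking vector rejects exactly the marked segments $y$ for which some $W\in\mathcal W(y)$ consists of low features.

In particular, the loser distance is at most the largest size of a set $W$.

Simple typologies with loser distance 1 require no store. The learner starts with $M$ on top and responds to an error by raising above $M$ the one constraint singled out by the closest loser. The target ranks that constraint above $M$ too, so the learner is restrictive and makes fewer than $n$ errors.

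Furthermore, every simple typology with $N$ marked segments can be learned with $N$ bits and at most $N$ errors. It suffices to record the forms which caused errors and to adopt a minimal language containing them.

The main results say that neither observation can be substantially extended. They use the following notion of hardness.

(8) A typology is *$(s,E)$-hard* if, for every restrictive error-driven learner which uses $s$ bits, some language of the typology has a subset $D$ such that no run on $D$ with at most $E$ errors reaches a state which accepts all of $D$.

We think of $D$ as a lexicon. Definition (8) quantifies over all runs. Thus, the learner needs more than $E$ errors merely to accept its lexicon, even with the most helpful ordering of the data and the luckiest choice of losers.

**Theorem 2** *For every $k\ge2$ and $\varepsilon>0$, there is $\delta>0$ with the following property. For infinitely many $n$, some simple typology with $n$ constraints, loser distance at most $k$, and $N\ge n^{2k/3-\varepsilon}$ marked segments is $(N^{1-\varepsilon},\,2^{n^\delta})$-hard.*

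**Theorem 3** *For every $c>0$ and $\varepsilon>0$, there is a constant $k$ with the following property. For infinitely many $n$, some simple typology with $n$ constraints and loser distance at most $k$ is $(n^c,\,2^{n^{1-\varepsilon}})$-hard.*

The typologies are explicit and have polynomially many segments. The lexicon need not be tailored to the learner: a random lexicon works with probability tending to 1.

Theorem 2 answers the question of section 1. Consider a variant of the EDRA with any initial ranking values, any subroutine for the choice of the loser, and any re-ranking rule whose promotion and demotion amounts come from a fixed finite set. Suppose that it has a polynomial error bound. Each ranking value then ranges over polynomially many numbers, so the learner uses $O(n\log n)$ bits. By theorem 2 with $k=2$, it is not restrictive. An auxiliary store of $n^{1.3}$ bits does not change this conclusion.

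Theorem 3 extends the conclusion to any fixed polynomial amount of memory, whether spent on stored errors or on more precise ranking values. Its error bound is nearly optimal, as the enumerating learner makes at most $n!=2^{n^{1+o(1)}}$ errors.

The closest results outside of OT are the memory lower bounds of Raz (2016) for learning parities and of Blanchard (2024) for convex feasibility. There, the critical amount of memory is about quadratic in the dimension. Here, it exceeds any prescribed power of $n$. Kleinberg et al. (2026) and Flammarion et al. (2026) study what learners with bounded memory can identify or generate in the limit. In our setting, a small memory always suffices in the limit, and its cost shows up in the number of errors.

## 4 How to analyze a learner with a small memory

The proof rests on the fact that an illicit form does not reveal which of its losers defeats it. Suppose that a learner trained on a lexicon $D$ ends in a state $q$. In our typologies, the forms rejected by $q$ can be ruled out in exponentially many other ways, through other losers. Each of these alternative rankings also rules out some further forms, and thus yields a proper subset $L$ of $L(q)$.

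By restrictiveness, no run on $L$ reaches $q$. Of course, the empty run on $L$ reaches the initial state. Somewhere along the actual run, a state reachable on $L$ is therefore followed by a state unreachable on $L$. The form responsible for that move belongs to $D$ but not to $L$.

Now imagine that Alice knows $D$ and Bob knows $L$. They can locate such a move by binary search: Alice names a state and Bob says whether it is reachable on $L$. If the run has $E$ errors and the learner uses $s$ bits, they find a form in $D\setminus L$ in about $\log_2E$ rounds. In each round, Alice sends $s$ bits and Bob sends one. The core of the proof shows that no such dialogue can be short unless Alice can communicate nearly her whole lexicon.

The passage from a computation to a dialogue follows Karchmer and Wigderson (1990), and the separate accounting for the two players follows Miltersen et al. (1998). The analysis of the dialogue borrows the density-restoring partition of Göös et al. (2017), and is close in spirit to the use of spread families by Lovett et al. (2022).

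One additional difficulty has to be overcome. When $k=2$, a single message from Alice can list all the forms in her lexicon which involve a given feature. Bob's remaining options must survive such a disclosure. Lemmas 4 and 5 in the appendix show that they do.

## 5 Conclusion

The distance between winners and losers, introduced by Magri and Kager (2015) as a criterion for choosing the loser, determines the worst-case number of errors of restrictive learning, namely $\Theta(n^{k+1})$. Yet this bound can only be attained by learners which remember much more than their current ranking. Without such a memory, no choice of losers and no re-ranking rule achieves any polynomial bound, already at distance 2.

These are worst-case results. The typologies are artificial, and the exponent $\delta$ in theorem 2 is small. The results do not cover learners which also update on accepted forms, or which are restrictive only with high probability under assumptions on the frequency of the data. A general guarantee for an efficient learner without a store will have to relax the model in some such way, or exploit phonological structure beyond idempotency, symmetric candidacy, and IDENT faithfulness.

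## A Proof of theorems 2 and 3

### A.1 The typologies

The construction has two variants: variant I for theorem 2 and variant II for theorem 3. Fix integers $g\ge2$ and $a\ge13$. Let $d$ be a power of two, assumed throughout to be large enough given $g$ and $a$. Define the parameters as in (9).

(9) $\quad h=d(\log_2d)^2,\qquad m=\begin{cases}h^2&\text{in variant I}\\2h&\text{in variant II}\end{cases}\qquad r=d^a,\qquad\gamma=\dfrac1{24d},\qquad s=\Big\lfloor\dfrac{r^2}{m^7}\Big\rfloor$

Thus $m\ge7d$, $r\ge m^6$, and $\log r=O(\log m)$.

Take disjoint *parts* $V_1,\dots,V_m$ of $r$ *vertices* each. A *pair* consists of two vertices from different parts, and a *graph* is a set of pairs, its *edges*. A *partial transversal* has at most one vertex in each part, and a *transversal* has exactly one. A partial transversal is *independent* if it contains no edge. In the *random graph*, each pair is an edge independently with probability $\gamma$.

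Sets of pairs will be described through *tags*.

- In variant I, a tag is a pair or a blank. A list of tags *spells* the pairs which occur in it.
- In variant II, a tag has the shape $(\lambda,v)$, with a *layer* $\lambda\in\{1,\dots,m\}$ and a vertex $v$. A list of tags *spells* a pair $\{v,v'\}$ if it contains $(\lambda,v)$ and $(\lambda,v')$ for some $\lambda$.

In either case, there are at most $m^2r^2$ tags.

Let $\ell=\lceil\log_2(m^2r^3)/g\rceil$. The features are arranged into $m$ *blocks*. Each block has $g$ *slots*, and each slot has $2^\ell$ features, labeled by the strings of $\ell$ bits. A *word* of a block consists of one feature from each slot, and is read as a string of $g\ell$ bits. Its *front* consists of its features in the first $\lfloor g/2\rfloor$ slots.

The first $\log_2r$ bits of a word of block $i$ *name* a vertex of $V_i$, through a fixed bijection. They lie in the front, because $\lfloor g/2\rfloor\ell\ge g\ell/3\ge\log_2r$. The other bits take at least $m^2r^2$ values and *name* a tag, through a fixed surjection. Hence, every combination of a vertex of $V_i$ and a tag is named by some word of block $i$.

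The simple typology has a marked segment $y_*$ and a marked segment $y_p$ for each pair $p$. Their losers are given in (10).

(10)

- a. $\mathcal W(y_*)$ consists of all sets of two features from the same slot.
- b. $\mathcal W(y_p)$ contains every union of two fronts which name the two vertices of $p$.
- c. The other members of $\mathcal W(y_p)$ are, in variant I, the words with tag $p$. In variant II, they are the unions of two words from different blocks whose tags spell $p$.

The loser distance is at most $g$ in variant I and at most $2g$ in variant II. The numbers of constraints and of marked segments are as follows.

(11) $\quad n=1+mg2^\ell=\Theta\big(m(m^2r^3)^{1/g}\big),\qquad N=1+\binom m2r^2$

Since $N\le n^g$ and the sets in (10) have bounded size, there are polynomially many segments.

The *lexicon* $D(G)$ of a graph $G$ consists of $y_*$ and the segments $y_p$ for the edges $p$ of $G$. It is included in the language which ranks $M$ at the bottom.

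### A.2 Analysis of the final state

Call a graph *typical* if it has no independent partial transversal with $h$ vertices.

**Lemma 1** *The random graph is typical with probability tending to 1 as $d$ grows.*

*Proof.* The probability of failure is at most $(mr)^h(1-\gamma)^{h(h-1)/2}\le\big(mr\exp(-\gamma(h-1)/2)\big)^h$. This tends to 0, because $\gamma h=(\log_2d)^2/24$ while $\log(mr)=O(\log d)$. ■

Given a list $\alpha=(\alpha_1,\dots,\alpha_m)$ of tags, let $L_\alpha$ consist of all segments except the $y_p$ with $p$ spelled by $\alpha$. Given also a transversal $Z$, let $L_{\alpha,Z}$ be obtained from $L_\alpha$ by removing the $y_p$ with $p\subseteq Z$. The next lemma says that a state which accepts a typical lexicon has one language underneath it for each transversal.

**Lemma 2** *Every $L_{\alpha,Z}$ is a language of the typology. If $G$ is typical and a state $q$ accepts $D(G)$, then there is a list $\alpha$ such that $L(q)=L_\alpha$ and $L_{\alpha,Z}\subsetneq L(q)$ for every transversal $Z$.*

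*Proof.* Consider a ranking vector with at most one low feature in each slot. Call a block *active* if each of its front slots has a low feature, and *complete* if each of its slots has one. An active block names a vertex. A complete block is active and also names a tag. Let $O$ be the set of the vertices named. By (7) and (10), the vector rejects exactly the $y_p$ such that $p\subseteq O$ or $p$ is spelled by the tags of the complete blocks.

For the first claim, choose in each block $i$ a word which names $\alpha_i$ and the vertex of $Z$ in $V_i$. Make exactly the features of these words low. The resulting language is $L_{\alpha,Z}$.

For the second claim, note that $q$ accepts $y_*$, so the description above applies to it. Since $q$ accepts $y_p$ for every edge $p$, the set $O$ is independent. Hence, fewer than $h$ blocks are active.

In variant I, at most $\binom{h-1}2+h-1\le m$ segments are rejected. List their pairs and fill up the list with blanks.

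In variant II, list the tags of the complete blocks. Choose a layer $\lambda$ which they do not use, and add $(\lambda,v)$ for each $v\in O$. This gives at most $2h=m$ tags. Fill up the list by repeating one of them, or one arbitrary tag if there are none.

In both variants, $L(q)=L_\alpha$. Finally, every transversal $Z$ contains an edge $p$, because $m\ge h$. The segment $y_p$ belongs to $L(q)$ but not to $L_{\alpha,Z}$. ■

### A.3 From a short run to a short dialogue

A *dialogue* for a set $\mathcal G$ of graphs is a protocol of the following kind. Alice knows a graph $G\in\mathcal G$ and Bob knows an arbitrary transversal $Z$. In each of $d$ rounds, Alice sends $s$ bits and Bob replies with one bit. Each message is a function of the sender's input and of the earlier messages. At the end, the messages must determine an edge of $G$ contained in $Z$.

Fix a restrictive learner which uses $s$ bits. Call $G$ *fast* if some run on $D(G)$ with at most $2^{d-1}$ errors ends in a state which accepts $D(G)$. For each typical fast graph, fix such a run and a list $\alpha$ provided by lemma 2 for its final state. Let $\mathcal G_\alpha$ be the set of the graphs assigned the list $\alpha$.

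**Lemma 3** *Each set $\mathcal G_\alpha$ admits a dialogue.*

*Proof.* Alice writes her run as $q_0,\dots,q_E$ with $E=2^{d-1}$, repeating the final state if needed. Call a state *reachable* if some run on $L_{\alpha,Z}$ reaches it. Bob can tell which states are reachable. The state $q_0$ is reachable. The state $q_E$ is not, by lemma 2 and restrictiveness.

The players maintain an interval of the run whose first state is reachable and whose last state is not. In each round, Alice sends the middle state and Bob says whether it is reachable, which halves the interval.

After $d-1$ rounds, they have a reachable $q_j$ and an unreachable $q_{j+1}$. These states differ, so they are linked by a move, caused by some $y\in D(G)$. This form is not in $L_{\alpha,Z}$, as otherwise $q_{j+1}$ would be reachable. Since $D(G)\subseteq L_\alpha$, it follows that $y=y_p$ for an edge $p\subseteq Z$. Alice announces $p$ in the last round, for which $s$ bits suffice. ■

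### A.4 Three auxiliary inequalities

The analysis of dialogues uses three published inequalities on independent random bits.

(12) If changing any one of $\nu$ bits changes $X$ by at most $D$, then $\Pr(X\le\mathbb EX-x)\le\exp(-2x^2/(\nu D^2))$ for $x>0$, and likewise for the upper tail (McDiarmid, 1989).

(13) If each bit is relevant to at most two of the events $E_1,\dots,E_b$, then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/2}$ (Finner, 1992).

(14) Let $E_i$ be the event that all the bits in a nonempty set $S_i$ are zero. Let $X=\sum_ic_i\mathbf 1_{E_i}$, with rational $c_i>0$. Let $\Delta=\sum c_ic_j\Pr(E_i\cap E_j)$, summed over all $(i,j)$ with $S_i\cap S_j\ne\emptyset$, including $i=j$. Then $\Pr(X=0)\le\exp(-(\mathbb EX)^2/(2\Delta))$ (Janson, 1990).

The weights in (14) are obtained from the unweighted inequality by rescaling and repeating events.

### A.5 Analysis of the deletion of vertices

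From now on, we work with subsets $U_i\subseteq V_i$ of some of the parts, each of size at least $r/2$. The *density* $\operatorname{dens}(B)$ of a family $B$ of transversals of these subsets is $|B|/\prod_i|U_i|$. A nonempty family $B$ is *$c$-spread* if each nonempty set $\tau$ of vertices lies in at most $(c/r)^{|\tau|}|B|$ of its members. Set $K=256m$ and $\Lambda=r/(mK^2)$.

Deleting vertices at random may destroy all but a tiny fraction of a family. The next lemma says that the survivors nonetheless remain dense and spread among the remaining vertices.

**Lemma 4** *Let $B$ be 4-spread. Keep each vertex independently with probability $\kappa\ge1/2$, and let $U'_i$ be what is kept of $U_i$. With probability at least $1-\exp(-\Lambda)$, both of the following hold:*

(15)

- a. $\big||U_i'|/|U_i|-\kappa\big|\le1/(2m)$ for every $i$;
- b. some $K$-spread family $B'\subseteq B$ consists of transversals of the $U_i'$ and has density at least $\operatorname{dens}(B)/16$ relative to them.

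*Proof.* Let $m'\le m$ be the number of parts involved. A member of $B$ *survives* if all its vertices are kept. The expected number of survivors is $\mu=\kappa^{m'}|B|$. Put $D_j=(\mu/4)(K/r)^j$. Let $X$ be the largest size of a family of survivors in which each nonempty $\tau$ lies in at most $D_{|\tau|}$ members.

Fix $Z\in B$ and a nonempty $\tau\subseteq Z$. Given that $Z$ survives, the expected number of survivors which contain $\tau$ is bounded as in (16).

(16)
$$\sum_{Z'\in B,\ Z'\supseteq\tau}\kappa^{m'-|Z\cap Z'|}\ \overset{(a)}{\le}\ \kappa^{m'}2^{|\tau|}\sum_{\tau\subseteq\rho\subseteq Z}|\{Z'\in B:Z'\supseteq\rho\}|\ \overset{(b)}{\le}\ \mu\Big(\frac8r\Big)^{|\tau|}\Big(1+\frac4r\Big)^m\ \le\ 2\mu\Big(\frac8r\Big)^{|\tau|}$$

Step (16a) uses $1/\kappa\le2$ and the fact that $2^{|Z\cap Z'|-|\tau|}$ sets $\rho$ lie between $\tau$ and $Z\cap Z'$. Step (16b) uses the assumption that $B$ is 4-spread.

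Call $\tau$ *overloaded* if it lies in more than $D_{|\tau|}$ survivors. By Markov's inequality, this has conditional probability at most $8(8/K)^{|\tau|}$. Summing over $\tau$, the conditional probability that $Z$ has an overloaded subset is at most $8((1+8/K)^m-1)<1/2$. The survivors without overloaded subsets form a family of the kind counted by $X$. Hence $\mathbb EX\ge\mu/2$.

Changing the fate of one vertex changes $X$ by at most $D_1$, and there are at most $mr$ vertices. By (12), $X<\mu/4$ has probability at most $\exp(-2\Lambda)$. Again by (12), condition (15a) fails for a given $i$ with probability at most $2\exp(-r/(4m^2))\le2\exp(-2\Lambda)$. The total probability of these failures is at most $(2m+1)\exp(-2\Lambda)\le\exp(-\Lambda)$.

Suppose that none of them occurs. A family $B'$ which attains $X\ge\mu/4$ is $K$-spread, by the definition of $D_j$. Furthermore, (15a) gives $\prod|U'_i|\le\kappa^{m'}(1+1/m)^m\prod|U_i|\le4\kappa^{m'}\prod|U_i|$. The bound on the density follows. ■

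### A.6 Analysis of the choice of a kernel

Bob's answers will reveal some of his vertices. We will be able to choose the revealed set from a family of options, as described in (17).

(17) A *kernel system* is a set of partial transversals $\sigma$ of the $U_i$, called *kernels*, each with at most $6d$ vertices. Each kernel has a 4-spread family $B_\sigma$ of transversals of the parts it misses, and a rational weight $w_\sigma>0$. The weights satisfy $\frac14\le\sum_\sigma w_\sigma\le1$, and $\sum_{\sigma\supseteq\tau}w_\sigma\le(K/r)^{|\tau|}$ for every nonempty $\tau$.

Consider a graph on $U=\bigcup U_i$. Call a kernel $\sigma$ *harmless* if deleting its neighbors from the parts it misses satisfies (15) for $B_\sigma$, with $\kappa=(1-\gamma)^{|\sigma|}\ge3/4$. Call it *harmful* otherwise. This property depends only on the pairs which meet $\sigma$.

By lemma 4, a given kernel is harmful in the random graph with probability at most $\exp(-\Lambda)$. The empty kernel is always harmless. This probability is not small enough to withstand Alice's messages, whose length is close to $r^2$. The freedom to choose the kernel yields a much smaller one.

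**Lemma 5** *Given a kernel system, the probability that no kernel is both independent and harmless in the random graph on $U$ is at most $\frac12\,2^{-r^2/m^6}$.*

*Proof.* Let $b=\lfloor r/(8mK)\rfloor$. There are at most $(r+1)^m$ kernels. A pair meets at most two members of a collection of disjoint kernels. By (13), the probability that there exist $b$ pairwise disjoint harmful kernels is therefore at most

(18) $\quad\big((r+1)^m\exp(-\Lambda/2)\big)^b\le\exp(-\Lambda b/4)\le\exp\big(-r^2/(2^{30}m^5)\big).$

If there are no such $b$ kernels, take the union of a maximal disjoint collection of harmful kernels. It has at most $mb\le r/(8K)$ vertices and meets every harmful kernel. It thus suffices to show that, with high enough probability, every set $Y$ of at most $r/(8K)$ vertices is avoided by an independent kernel.

Fix such a set $Y$. By (17), the kernels which meet $Y$ have total weight at most $1/8$. Those which avoid $Y$ thus have total weight at least $1/8$. If one of them has fewer than two vertices, it is independent. Otherwise, apply (14) to the events that these kernels are independent, with $c_\sigma=w_\sigma/\Pr(\sigma\text{ is independent})$. Then $\mathbb EX\ge1/8$, and $\Delta$ is bounded as in (19).

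(19)
$$\Delta\ \le\sum_{|\sigma\cap\sigma'|\ge2}w_\sigma w_{\sigma'}(1-\gamma)^{-\binom{|\sigma\cap\sigma'|}2}\ \overset{(a)}{\le}\ \sum_\sigma w_\sigma\sum_{\tau\subseteq\sigma,\ |\tau|\ge2}\Big(\frac{2K}r\Big)^{|\tau|}\ \overset{(b)}{\le}\ \Big(\frac{2mK}r\Big)^2$$

Step (19a) groups the kernels $\sigma'$ by $\tau=\sigma\cap\sigma'$. It uses (17) and the bound $(1-\gamma)^{-\binom j2}\le(1-\gamma)^{-6dj}\le2^j$ for $j\le6d$. Step (19b) uses $\sum_{j\ge2}x^j/j!\le x^2$ for $x=2mK/r\le1$.

By (14), the set $Y$ is avoided by no independent kernel with probability at most $\exp(-r^2/(2^{25}m^4))$. There are at most $2^{mr}$ sets $Y$. Since $r\ge m^6$ and $m$ is large, the sum of these probabilities and of (18) is at most $\frac12\,2^{-r^2/m^6}$. ■

### A.7 Analysis of the dialogue

We now follow a dialogue round by round. We keep Bob's revealed vertices independent, and keep his other vertices spread among their non-neighbors. He then never gets to point at an edge.

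**Lemma 6** *A set $\mathcal G$ of graphs which admits a dialogue has probability less than $2^{-s}$.*

*Proof.* Suppose that $\Pr(\mathcal G)\ge2^{-s}$. For $t=0,\dots,d$, we construct the following objects:

- a partial transversal $\pi$;
- a subset $U_i$ of each part missed by $\pi$, with union $U$;
- a family $B$ of transversals of the $U_i$;
- a fixed status, edge or non-edge, for each pair not contained in $U$;
- a set $A$ of graphs on $U$.

A member of $A$ is completed by the fixed pairs, and a member of $B$ is completed by $\pi$. The objects will satisfy (20).

(20)

- a. The completed members of $A$ belong to $\mathcal G$. All completed inputs from $A\times B$ produce the same messages in the first $t$ rounds.
- b. No edge lies within $\pi$ or joins $\pi$ to $U$.
- c. $|U_i|\ge r\big(1-\gamma|\pi|-t/(2m)\big)$ for each $i$.
- d. $B$ is $K$-spread and $\operatorname{dens}(B)\ge2^{|\pi|-6t}$.
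- e. $\Pr(A)\ge2^{-(2t+1)s}$ for the random graph on $U$.

Densities are at most 1, so (20d) implies $|\pi|\le6t$. Then (20c) implies $|U_i|\ge r/2$, as required by lemmas 4 and 5.

For $t=0$, take $\pi=\emptyset$, $U_i=V_i$, $A=\mathcal G$, and let $B$ consist of all transversals. Now assume (20) for some $t<d$. The next round is handled in four steps.

*Choosing the messages.* Some message of Alice is sent on a set $A_1\subseteq A$ with $\Pr(A_1)\ge2^{-(2t+2)s}\ge2^{-r^2/m^6}$. Some reply to that message is sent on a family $B_1\subseteq B$ with $|B_1|\ge|B|/2$.

*Building a kernel system.* Start with $R=B_1$. For a partial transversal $\sigma$ of the $U_i$, write $R_\sigma=\{Z\setminus\sigma:\sigma\subseteq Z\in R\}$. Its density is taken in the parts missed by $\sigma$. While $|R|>|B|/4$, do the following:

1. Choose $\sigma$, possibly empty, which maximizes $2^{-|\sigma|}\operatorname{dens}(R_\sigma)$.
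2. Declare $\sigma$ a kernel, with $B_\sigma=R_\sigma$ and $w_\sigma=|R_\sigma|/|B|$.
3. Remove from $R$ the members which contain $\sigma$.

Comparing the chosen $\sigma$ with the empty set gives (21).

(21) $\quad\operatorname{dens}(B_\sigma)\ge2^{|\sigma|}\operatorname{dens}(R)\ge2^{|\pi|+|\sigma|-6t-2}$

Hence $|\pi|+|\sigma|\le6t+2\le6d<m$. Comparing $\sigma$ with $\sigma\cup\tau$ shows that $\tau$ lies in a fraction at most $2^{|\tau|}/(r/2)^{|\tau|}$ of $B_\sigma$. Thus $B_\sigma$ is 4-spread.

The families removed are disjoint subfamilies of $B$, and together they make up at least a quarter of it. The members removed for $\sigma$ all contain $\sigma$, and $B$ is $K$-spread. The weights therefore satisfy (17).

*Choosing the kernel.* By lemma 5, at least half of the probability of $A_1$ comes from graphs which have an independent harmless kernel. There are at most $(r+1)^m\le2^{s-1}$ kernels. Some single kernel $\sigma$ is thus independent and harmless throughout a set $A_2\subseteq A_1$ with $\Pr(A_2)\ge2^{-(2t+3)s}$.

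*Updating the objects.* By averaging, fix the status of the pairs in $U$ which meet $\sigma$ so that the conditional probability of $A_2$ is at least $\Pr(A_2)$. Under this choice, $\sigma$ is independent and harmless. Let $\pi'=\pi\cup\sigma$. In each remaining part, let $U'_i$ consist of the non-neighbors of $\sigma$ in $U_i$. Let $B'\subseteq B_\sigma$ be the family provided by (15b).

By averaging again, fix all the other pairs not contained in $U'=\bigcup U'_i$, without decreasing the conditional probability of $A_2$. Let $A'$ consist of the graphs on $U'$ which these choices extend to members of $A_2$.

The new objects satisfy (20a) and (20e) for $t+1$ by construction. They satisfy (20b) because $\sigma$ lies in $U$, is independent, and has no neighbors in $U'$. They satisfy (20c) because (15a) gives $|U'_i|\ge|U_i|-r(\gamma|\sigma|+1/(2m))$. They satisfy (20d) by (15b) and (21). This completes the construction.

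At $t=d$, the common messages determine a pair $p$. It is an edge of every completed member of the nonempty set $A$, and it lies in $\pi\cup Z$ for every $Z\in B$. Since $B$ is $K$-spread and $K<r$, no vertex belongs to all its members. Hence $p\subseteq\pi$, which contradicts (20b). ■

### A.8 Assembling the proofs

There are at most $(mr)^{2m}$ lists $\alpha$. By lemmas 3 and 6, the random graph is typical and fast with probability at most $(mr)^{2m}2^{-s}$. This tends to 0, because $s\ge m^5$ and $\log r=O(\log m)$. By lemma 1, the random graph is thus fast with probability tending to 0, uniformly over the learner. The lexicon of any graph which is not fast witnesses (8). Hence, both variants are $(s,2^{d-1})$-hard for all large $d$. It remains to choose $g$ and $a$.

For theorem 2, take variant I with $g=k$. Then (9) and (11) give

(22) $\quad n=d^{\,2+(4+3a)/k+o(1)},\qquad N=d^{\,2a+4+o(1)},\qquad s=d^{\,2a-14+o(1)}.$

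As $a$ grows, the ratio between the exponents of $s$ and $N$ tends to 1, and the ratio between the exponents of $N$ and $n$ tends to $2k/3$. Fix $a$ so large that $s\ge N^{1-\varepsilon}$ and $N\ge n^{2k/3-\varepsilon}$ for all large $d$. Any positive $\delta<1/(2+(4+3a)/k)$ then satisfies $n^\delta\le d-1$ for all large $d$. This proves theorem 2.

For theorem 3, assume without loss of generality that $\varepsilon<1$, and take variant II. Then

(23) $\quad n=d^{\,1+(2+3a)/g+o(1)},\qquad s=d^{\,2a-7+o(1)}.$

Fix $a\ge13$ with $2a-7>2c$. Then fix $g$ with $(2+3a)/g<\varepsilon$, and set $k=2g$. For large $d$, we have $n\le d^{1+\varepsilon}$. It follows that $n^c\le d^{2c}\le s$ and $n^{1-\varepsilon}\le d^{1-\varepsilon^2}\le d-1$. This proves theorem 3. ■
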